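\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cof}{\operatorname{Cof}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{The Number of Unlinked Sites Needed to Root\\ a Species Tree without a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the multispecies coalescent, site patterns can determine the root of a species tree even with no molecular clock and a reversible substitution process. Allman, Long, and Rhodes proved this for generic parameters using 3-taxon invariants, and asked whether those invariants are useful for inference. We determine how much data the task requires. Assume independent sites, a fixed reversible rate matrix with positive rates, and a constant, small population-scaled mutation rate $\theta$. Consider $n$-taxon trees with diameter at most $d\le 1$ and internal edges of length at least $f$, where $\theta\le d/8$ and $f\le d/(4n)$. In the worst case every method needs order $d^2/(\theta^2\min(f,\theta)^2)$ sites, and so at least order $d^2/\theta^4$. Unless the rate matrix is equal-input, the invariants attain this bound up to a factor $O(\log n)$. The obstruction is local, and is not removed by adding taxa or individuals beyond the edges next to the root. We also prove lower bounds for arbitrary edge lengths and, when the edges near the root are long, for unequal population sizes.
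\end{abstract}

\section{Introduction}

Felsenstein's pulley principle \cite{F81} says that a reversible substitution process on a single tree leaves no trace of the root. For genomic data the situation is different, since gene trees vary from site to site, and the coalescent process producing them has a direction. Chifman and Kubatko \cite{CK15} studied the resulting site pattern distribution on ultrametric species trees, and Long and Kubatko \cite{LK19} showed that it generically identifies the unrooted tree when the clock is dropped. Allman, Long, and Rhodes \cite{ALR} then placed these distributions in their \emph{extended exchangeable} (EE) model. They found polynomial invariants of this model for rooted triples, and deduced that the \emph{rooted} tree is generically identifiable with neither a clock nor an outgroup. They left open whether the invariants are useful for inference, and suggested that a 3-taxon analog of SVDquartets might be developed.

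In this work we find the limit of what any such method can achieve. Measure edge lengths in mutation units, and let $\theta=2N\mu$ be the length of one coalescent unit. We show that moving the root across a node whose edges have length of order $\ell\ge\theta$ changes the site pattern distribution by only $O(\theta^2/\ell)$ in Hellinger distance. Telling the two rooted trees apart therefore takes order $\ell^2/\theta^4$ sites, even when the unrooted metric tree and all other parameters are known. The constant depends only on the rate matrix. It does not depend on the rest of the tree, the number of taxa, or the number of individuals sampled.

The bound is sharp. For any reversible rate matrix with positive rates, other than an equal-input one, it is attained on three taxa by choosing the triple whose invariants from \cite{ALR} are smallest on the data. Thus, with a constant population size, neither further invariants nor maximum likelihood can improve on those invariants by more than a constant factor in the worst case. The optimal amount of data is nonetheless very large. For the Kimura matrix used in \cite{ALR}, with $\theta=10^{-3}$ and $\ell=0.05$, the leading term of the lower bound is about $10^{10}$ independent sites.

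We know of no earlier bound on the number of sites for this problem. Rooting from site patterns under a clock was studied in \cite{TK17}, and the convergence of SVDquartets to the unrooted tree in \cite{WK21}. Roots can also be found from unrooted gene tree topologies on five or more taxa \cite{ADR11,TRW23}, or from long loci without a clock \cite{DMNR}. Those approaches use many sites that share a gene tree, and our bounds do not apply to them. Hellinger distance is a standard tool for phylogenetic lower bounds, and was used under the coalescent by Mossel and Roch \cite{MR17}.

The idea behind the lower bound comes from population genetics. The neutral allele frequency diffusion is reversible only for parent-independent mutation \cite{LSY99}. However, its stationary sampling distribution has a simple form to first order in $\theta$ \cite{BT16,BG19}, and the approximation allowing only two alleles at a time is reversible for every reversible rate matrix \cite{S16}. Our task is to control the error in this approximate reversibility, in a statistical distance and uniformly in the sample.

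Section \ref{sec:model} defines the model. In Section \ref{sec:rev} we differentiate the site pattern distribution with respect to the root position, and show that the derivative is of second order in $\theta$. This already gives a lower bound on trees with arbitrary edge lengths. Section \ref{sec:lower} contains the main lower bound, and a version for unequal population sizes. In Section \ref{sec:upper} we analyze the EE invariants and obtain the matching upper bound. The Appendix computes the constant for the Kimura example.

\section{A genomic model of site patterns with a movable root}\label{sec:model}

Fix a $\kappa$-state reversible rate matrix $Q$ with positive off-diagonal entries and stationary distribution $\pi$. Let $M_t=\exp(tQ)$ and $q=\max_\alpha|Q_{\alpha\alpha}|$. Throughout, $c$, $C$, and the constants implied by $O(\cdot)$ are positive and depend only on $Q$. They may change from line to line.

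Edge lengths are in mutation units, so a lineage crossing length $t$ evolves by $M_t$. Each pair of lineages in a population coalesces at rate $1/\theta$, where $0<\theta\le1$. (Our $\theta=2N\mu$ is half the customary one.) A length $t$ is thus $t/\theta$ coalescent units. Except in Proposition \ref{prop:unequal}, $\theta$ is the same in all populations.

\begin{defn}
Let $T$ be an unrooted binary metric tree, with at least one lineage sampled from each taxon and $n$ sampled in all. For a point $\rho$ of $T$, root $T$ at $\rho$ and attach an infinite ancestral population there. Draw a gene tree from the multispecies coalescent, and evolve one site on it using $Q$ and root distribution $\pi$. The distribution of the resulting pattern in $[\kappa]^n$ is denoted $P_\rho$.
\end{defn}

We allow $\rho$ to be an internal node, in which case the root is a trifurcation. With one lineage per taxon and $\rho$ inside an edge, this is the clockless model of \cite{LK19}, a submodel of EE. The data consist of $s$ independent sites, each with its own gene tree.

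For distributions $P,P'$ and a signed measure $A$, let
$$H(P,P')^2=\sum_x\Big(\sqrt{P(x)}-\sqrt{P'(x)}\Big)^2,\qquad \chi^2(A\mid P)=\sum_x\frac{A(x)^2}{P(x)},$$
with $0/0=0$. Both expressions are jointly convex, and neither increases when one stochastic matrix is applied to both arguments. Moreover $H(P,P')^2$ is at most $\|P-P'\|_1$ and at most $\chi^2(P'-P\mid P)$. Along a smooth path of positive distributions, differentiating $\sqrt{P_\tau}$ gives
\begin{equation}\label{eq:path}
H(P_0,P_F)\le\frac12\int_0^F\chi^2(\dot P_\tau\mid P_\tau)^{1/2}\,d\tau .
\end{equation}
We say that $s$ sites \emph{distinguish} $P$ from $P'$ if some test is correct with probability at least $3/4$ under each. The total variation distance between the two $s$-fold products is then at least $1/2$. Since it is also at most $\sqrt s\,H(P,P')$, we must have
\begin{equation}\label{eq:lecam}
s\ge \frac1{4H(P,P')^2}.
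\end{equation}

We need three elementary estimates, all stated in coalescent units.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(i)] Start Kingman's coalescent with any number of lineages. For $j\ge2$, the probability that at least $j$ remain at time $\tau$ is at most $\exp(j-j(j-1)\tau/4)$.
\item[(ii)] The total length $L$ of Kingman's tree on $m$ lineages has $\E L^2\le C\log^2(m+1)$.
\item[(iii)] On a fixed gene tree of total length $L$, the $j$th derivative in $\theta$ of the site pattern distribution has $\ell^1$ norm at most $(2qL)^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_i$ be independent exponential variables of rate $\binom i2$. The probability in (i) is at most $\PP(\sum_{i\ge j}E_i>\tau)$. With $a=j(j-1)/4$, we have $a/\binom i2\le1/2$ for $i\ge j$, so
$$\E\exp\Big(a\sum_{i\ge j}E_i\Big)\le\exp\Big(2a\sum_{i\ge j}\tbinom i2^{-1}\Big)=e^j.$$
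Now apply Markov's inequality. For (ii), $L=\sum_{i=2}^m iE_i$ has mean $2\sum_{i<m}1/i$ and variance $4\sum_{i<m}1/i^2$. For (iii), the distribution is multilinear in the edge matrices $\exp(\theta t_eQ)$. Each differentiation inserts a factor $t_eQ$ on one edge, and the rows of $Q$ have $\ell^1$ norm at most $2q$.
\end{proof}

\section{Approximate reversibility of the model}\label{sec:rev}

Let $\nu_m$ be the distribution on $[\kappa]^m$ of the states of $m$ lineages entering the ancestral population. These distributions are positive, exchangeable, and consistent under marginalization. For $x\in[\kappa]^m$, let $x_{-j}$ be $x$ with its $j$th entry deleted, and $x^{i\to y}$ be $x$ with its $i$th entry replaced by $y$. For $I\subseteq[m]$, set
\begin{equation}\label{eq:Lambda}
\Lambda_I(x)=\sum_{\substack{i,j\in I\\ i<j}}\Big(\mathbf 1_{x_i=x_j}\,\nu_{m-1}(x_{-j})-\nu_m(x)\Big)+\theta\sum_{i\in I}\sum_{y}\nu_m(x^{i\to y})\,Q_{y x_i}.
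\end{equation}
This is the rate at which $\nu_m(x)$ changes if the lineages in $I$ first pass through a short population of their own. For $I=[m]$ that only lengthens the infinite ancestral population, so we have the usual stationarity equation
\begin{equation}\label{eq:stat}
\Lambda_{[m]}=0 .
\end{equation}
For a partition $[m]=I\sqcup J$ into non-empty sets, define
$$A_{I,J}=\Lambda_I-\Lambda_J .$$

These signed measures describe the effect of moving the root. Let $\rho_\tau$ be the point $\tau$ coalescent units along an edge from its endpoint $v$, and write $P_\tau=P_{\rho_\tau}$. Let $\G$ be the part of the genealogy lying below the root $\rho_\tau$. It determines the number $m$ of lineages reaching the root, the set $I$ of those arriving from the side of $v$, and the set $J$ of the others. It also determines a stochastic matrix $K_\G$, giving the distribution of the site pattern conditional on the states of these $m$ lineages.

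\begin{lemma}\label{lem:deriv}
With this notation, $P_\tau=\E[\nu_mK_\G]$ and $\dot P_\tau=\E[A_{I,J}K_\G]$.
\end{lemma}

\begin{proof}
Given $\G$, the states at the root have distribution $\nu_m$, which proves the first formula.

For the second, fix a site pattern $(z,z')$, where $z$ is the part on the side of $v$. Order the lineages on each side by their least sampled descendants. For $x\in[\kappa]^r$, let $\phi^r_\tau(x)$ be the probability that $r$ lineages reach the root from the side of $v$ and, when assigned the states $x$, produce $z$. Define $\psi^{r'}_\tau(x')$ in the same way for the other side. The two sides are independent below the root, so
$$P_\tau(z,z')=\sum_{r,r'}\sum_{x,x'}\nu_{r+r'}(x,x')\,\phi^r_\tau(x)\,\psi^{r'}_\tau(x').$$
The Kolmogorov equation for $\phi$ is
$$\dot\phi^r=\theta\sum_{i=1}^rQ^{(i)}\phi^r-\binom r2\phi^r+\sum_{1\le i<j\le r+1}\Delta_{ij}\phi^{r+1},$$
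where $Q^{(i)}$ applies $Q$ in the $i$th argument, and $\Delta_{ij}$ sets the $j$th argument equal to the $i$th. The equation for $\psi$ is the same with the opposite sign, since that side is being shortened. Differentiate $P_\tau(z,z')$ and transpose these operators onto $\nu$. The coefficient of $\phi^r_\tau(x)\psi^{r'}_\tau(x')$ becomes $\Lambda_I(x,x')-\Lambda_J(x,x')$, as claimed.
\end{proof}

From \eqref{eq:Lambda} one might expect $A_{I,J}$ to be of order $\theta$. Reversibility of $Q$ makes that term vanish.

\begin{lemma}\label{lem:key}
If $m=2$ then $A_{I,J}=0$. For all $m$,
$$\|A_{I,J}\|_1\le C\theta^2m^4\qquad\text{and}\qquad\chi^2(A_{I,J}\mid\nu_m)\le C\theta^2m^6.$$
\end{lemma}

\begin{proof}
As a matrix, $\nu_2=\diag(\pi)(\mathrm{Id}-2\theta Q)^{-1}$. Since $Q^T\diag(\pi)=\diag(\pi)Q$, we get $A_{\{1\},\{2\}}=\theta(Q^T\nu_2-\nu_2Q)=0$.

In general, Lemma \ref{lem:basic} gives an expansion $\nu_m=\nu_m^0+\theta\nu_m^1+O(\theta^2m^2)$ in $\ell^1$, with $\|\nu_m-\nu_m^0\|_1\le C\theta m$. Substituting in \eqref{eq:Lambda},
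$$A_{I,J}=A^0+\theta A^1+O(\theta^2m^4),$$
where $A^0$ and $A^1$ do not depend on $\theta$. We show that both are zero. The measure $\nu_m^0$ gives mass $\pi_\alpha$ to the constant pattern $(\alpha,\dots,\alpha)$. Every term of the first sum in \eqref{eq:Lambda} therefore vanishes at order zero, and $A^0=0$.

On patterns with three or more states $\nu^1$ vanishes, and changing one entry cannot make such a pattern constant. Hence $A^1$ vanishes on these patterns.

Next suppose $x$ has $p\ge1$ entries $\alpha$ and $r=m-p\ge1$ entries $\beta$. Let $w=\pi_\alpha Q_{\alpha\beta}=\pi_\beta Q_{\beta\alpha}$. In Kingman's tree, the expected total length of branches with exactly $p$ descendants is $2/p$ \cite{Fu95}. The pattern $x$ arises from one mutation if it falls on a branch whose descendants are exactly the $\alpha$ entries, or exactly the $\beta$ entries. Thus, as in \cite{BG19},
$$\nu^1_m(x)=w\Big(\frac2p+\frac2r\Big)\binom mp^{-1}=2wB(p,r),\qquad B(p,r)=\frac{(p-1)!\,(r-1)!}{(m-1)!}.$$
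Let $p_I$ and $p_J$ count the entries $\alpha$ in $I$ and $J$, and abbreviate $B=B(p,r)$. We compute the positive first-order terms of $\Lambda_I(x)$ that come from these entries. If $p\ge2$, only coalescence contributes, and gives
$$\binom{p_I}2\,2wB(p-1,r)=wB\,(m-1)\frac{p_I(p_I-1)}{p-1}.$$
If $p=1$, only mutation contributes, and gives $wp_I=wB\,(m-1)p_I$. In either case, subtracting the corresponding terms for $J$ leaves $wB\,(m-1)(p_I-p_J)$. Adding the same expression for $\beta$ gives $wB\,(m-1)(|I|-|J|)$. The negative terms contribute
$$-2wB\left(\binom{|I|}2-\binom{|J|}2\right)=-wB\,(m-1)(|I|-|J|),$$
so $A^1(x)=0$.

For constant patterns, sum $A_{I,J}(x)$ over the entries in $I$, with those in $J$ fixed. The sum of $\Lambda_I$ is zero by consistency of the $\nu_m$ and because the rows of $Q$ sum to zero. The sum of $\Lambda_J$ is zero by consistency and \eqref{eq:stat}. This holds for all $\theta$, and hence for $A^1$. If the entries in $J$ all equal $\alpha$, every term but $A^1(\alpha,\dots,\alpha)$ is already known to vanish, so that term vanishes too. This proves the $\ell^1$ bound.

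Finally, write $\Lambda_I=G_I-D_I\nu_m$, where
$$D_I(x)=\binom{|I|}2+\theta\sum_{i\in I}|Q_{x_ix_i}|$$
and $G_I$ is the sum of the remaining, non-negative, terms. We have $D_I+D_J\le D_{[m]}$, and by \eqref{eq:stat}, $G_I+G_J\le G_{[m]}=D_{[m]}\nu_m$. Thus $|A_{I,J}|\le 2D_{[m]}\nu_m\le Cm^2\nu_m$ pointwise, and $\chi^2(A_{I,J}\mid\nu_m)\le Cm^2\|A_{I,J}\|_1$.
\end{proof}

Our first lower bound makes no assumption on edge lengths. In particular it covers rapid radiations, where incomplete lineage sorting is strongest.

\begin{thm}\label{thm:all}
Let $\rho,\rho'$ be points of $T$ at distance $\delta$, with $k$ nodes strictly between them. Then
$$\|P_\rho-P_{\rho'}\|_1\le C\,\theta^2\,(k+1+\delta/\theta)\log^2n .$$
Distinguishing them thus requires $s\ge c\,\theta^{-2}/\big((k+1+\delta/\theta)\log^2n\big)$ sites.
\end{thm}

\begin{proof}
Divide the path from $\rho$ to $\rho'$ into at most $k+1+\delta/\theta$ segments, each within an edge and at most one coalescent unit long. It suffices to bound $\|P_u-P_{u'}\|_1$ by $C\theta^2\log^2n$ for the endpoints $u,u'$ of one segment.

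The genealogy formed before lineages enter the segment has the same distribution under both rootings. Condition on it. We then need only compare the two distributions of the states of the entering lineages. These are the site pattern distributions of a species tree consisting of the segment alone, with at most $n$ lineages sampled at its ends, rooted at one end or the other.

Hold the coalescent length of the segment fixed, and regard both distributions as functions of $\theta$. By Lemmas \ref{lem:deriv} and \ref{lem:key} they differ by $O(\theta^2n^4)$, so their Taylor coefficients of orders zero and one at $\theta=0$ agree. By Lemma \ref{lem:basic}(iii), each differs from this common linear part by at most $2q^2\theta^2\,\E L^2$, where $L$ is the length of its gene tree. The length within the segment is at most $1$ plus the length of a Kingman tree on at most $n$ lineages, and the part above the root is another such tree. Thus $\E L^2\le C\log^2n$. The last claim follows from \eqref{eq:lecam}.
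\end{proof}

\section{Lower bounds independent of the number of taxa}\label{sec:lower}

When edges are longer than one coalescent unit, the root signal remains of order $\theta^2$. But the patterns carrying it are now produced more often by repeated substitution, which adds noise. The next theorem quantifies this, with hypotheses on only three edges of the tree.

\begin{thm}\label{thm:local}
Let $\theta\le\ell\le1$. Let $v$ be an internal node of $T$, and $\rho$ a point at distance $f$ from $v$ on an incident edge. Suppose this edge continues for length at least $\ell$ beyond $\rho$, and the other two edges at $v$ have length at least $\ell$. Then
$$H(P_\rho,P_v)\le C\,\frac{\theta\min(f,\theta)}{\ell},$$
where $C$ depends only on $Q$.
\end{thm}

\begin{proof}
Let $F=f/\theta$, and move the root from $\rho_0=v$ to $\rho_F=\rho$. By Lemma \ref{lem:deriv} and convexity,
\begin{equation}\label{eq:mix}
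\chi^2(\dot P_\tau\mid P_\tau)\le\E\,\chi^2(A_{I,J}K_\G\mid\nu_mK_\G).
\end{equation}
Mark the point $\ell/2$ beyond $\rho$, and the points $\ell/2$ from $v$ on the other two edges. Let $m_*\ge3$ be the total number of lineages passing the three marks, so $m\le m_*$. We split the expectation into three cases.

If $m=2$, the contribution is zero by Lemma \ref{lem:key}.

If $m=m_*=3$, two lineages have failed to coalesce between $v$ and $\rho_\tau$, so this case has probability at most $e^{-\tau}$. Each of the three lineages descends from the root for length at least $\ell/2$ without branching. Hence $K_\G$ is $M_{\ell/2}^{\otimes3}$ followed by another stochastic matrix. Since $\theta\le1$, we have $\nu_3(\alpha,\alpha,\alpha)\ge c$ for every $\alpha$. The diagonal entries of $M_{\ell/2}$ are at least $c$, and its other entries are at least $c\ell$. Every pattern on three lineages is within two changes of a constant one, so every entry of $\nu_3M_{\ell/2}^{\otimes3}$ is at least $c\ell^2$. Therefore
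$$\chi^2(A_{I,J}K_\G\mid\nu_3K_\G)\le\chi^2\big(A_{I,J}M_{\ell/2}^{\otimes3}\mid\nu_3M_{\ell/2}^{\otimes3}\big)\le\frac{\|A_{I,J}\|_1^2}{c\ell^2}\le C\frac{\theta^4}{\ell^2}.$$

In the remaining case $m\ge3$ and $m_*\ge4$, and Lemma \ref{lem:key} bounds the integrand by $C\theta^2m_*^6$. Lineages reaching a mark have already spent at least $\ell/(2\theta)\ge1/2$ coalescent units together in that edge. Those reaching the root from its two sides have spent at least $\tau$ and $F-\tau$ units together, respectively. However many lineages enter the three edges, Lemma \ref{lem:basic}(i) therefore gives
$$\E m_*^{12}\le C,\qquad \PP(m_*\ge4)\le Ce^{-\ell/(4\theta)},\qquad\PP(m\ge3)\le C\big(e^{-\tau/2}+e^{-(F-\tau)/2}\big).$$
By H\"older's inequality with exponents $2,4,4$, this case contributes at most
$$C\theta^2e^{-\ell/(16\theta)}\big(e^{-\tau/8}+e^{-(F-\tau)/8}\big).$$

Since $e^{-\ell/(16\theta)}\le C\theta^2/\ell^2$, the three cases together bound \eqref{eq:mix} by
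$$C\,\frac{\theta^4}{\ell^2}\big(e^{-\tau/8}+e^{-(F-\tau)/8}\big).$$
Then \eqref{eq:path} gives $H(P_\rho,P_v)\le C(\theta^2/\ell)\min(F,1)$.
\end{proof}

The difficulty is not caused by a short internal edge. Even roots that are well separated give nearly the same distribution.

\begin{cor}\label{cor:mid}
Suppose $\theta\le\ell\le1$ and every edge of $T$ has length at least $2\ell$. Let $\rho,\rho'$ be the midpoints of two edges separated by $k\ge1$ nodes. For any number of taxa and sampled individuals, distinguishing $P_\rho$ from $P_{\rho'}$ requires $s\ge c\,\ell^2/(k^2\theta^4)$ sites.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:local} to each of the $2k$ half-edges between $\rho$ and $\rho'$, and use the triangle inequality and \eqref{eq:lecam}.
\end{proof}

One might suspect that a constant population size is an unusually hard case. When the edges near the root are long in coalescent units, the same obstruction is present for every choice of population sizes.

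\begin{prop}\label{prop:unequal}
Let $\sigma^+$ be a rooted binary species tree in which each edge, and the ancestral population, has its own parameter $\theta_e\le\theta$. Let $v$ be an internal child of the root, with child edges $e_1,e_2$, and let $e_3$ be the other edge at the root. Suppose $e_1,e_2,e_3$ have length at least $\ell$, where $64\theta\le\ell\le1$.

Then there is a species tree with the same unrooted topology but rooted on $e_1$, with all population parameters at most $\theta$, such that the two site pattern distributions satisfy
$$H^2\le C\big(\theta^4/\ell^2+e^{-\ell/(4\theta)}\big).$$
The unrooted metric trees differ only on the three edges at $v$, each by at most $8\theta$. If also $\ell\ge16\,\theta\log(1/\theta)$, distinguishing the two trees requires $s\ge c\,\ell^2/\theta^4$ sites.
\end{prop}

\begin{proof}
Mark each $e_i$ at distance $\ell/2$ from its lower end, and let $x\in\mathbb R^3$ list the distances from $v$ to the marks. Suppose exactly one lineage passes each mark. Their unrooted gene tree is a star, whose edge lengths we write as $x+Z$. Let $X$ be the length for which the first two lineages remain separate in the edge above $v$, and $Y$ the height above the root of the last coalescence. Then $|Z_i|\le X+2Y$, with $\E X\le\theta$ and $\E Y\le4\theta/3$. Thus $|\E Z_i|\le4\theta$, and similarly $\E\|Z\|^2\le C\theta^2$. The distribution of $Z$ depends only on the edge above $v$ and the ancestral population.

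In the second tree, keep everything below the marks, and extend each marked population upward to the next node. Place the root at distance $\ell/8$ from $v$ toward the first mark, and use the parameter $\theta$ between $v$ and the root and above the root. This determines the distribution of the corresponding vector $Z'$. Take the distances from $v$ to the marks to be $x'=x+\E Z-\E Z'$. Since $|x_i'-x_i|\le8\theta\le\ell/8$, this is a valid tree, and all entries of $x+Z$ and $x'+Z'$ are at least $\ell/4$.

By reversibility, the states at the marks have distributions $\E\Phi(x+Z)$ and $\E\Phi(x'+Z')$, where
$$\Phi(t)=\sum_\alpha\pi_\alpha\,M_{t_1}(\alpha,\cdot)\otimes M_{t_2}(\alpha,\cdot)\otimes M_{t_3}(\alpha,\cdot).$$
The second derivatives of $\Phi$ are bounded on the positive orthant, and the two random arguments have the same mean. The distributions therefore differ by $O(\theta^2)$. Their entries are at least $c\ell^2$, because $M_t$ has diagonal entries at least $c$ and other entries at least $c\min(t,1)$. Hence their squared Hellinger distance is at most $C\theta^4/\ell^2$.

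The genealogy below the marks has the same distribution in both trees. By Lemma \ref{lem:basic}(i), more than one lineage passes some mark with probability at most $Ce^{-\ell/(4\theta)}$. Conditioning on this genealogy, and using convexity and $H^2\le2$, proves the bound. Under the last hypothesis $e^{-\ell/(4\theta)}\le\theta^4$, and \eqref{eq:lecam} applies.
\end{proof}

\section{Optimality of the EE invariants}\label{sec:upper}

We now sample one lineage per taxon. For a $\kappa\times\kappa\times\kappa$ tensor $P$ on taxa $a,b,c$, we write $+$ for a marginalized index, as in \cite{ALR}. The invariants of \cite[Corollary 6.2]{ALR} for the triple $((a,b),c)$ include the entries of the matrices
$$P_{+\cdot\cdot}\Cof(P_{\cdot+\cdot})^TP_{\cdot\cdot y}-\Big(P_{+\cdot\cdot}\Cof(P_{\cdot+\cdot})^TP_{\cdot\cdot y}\Big)^T,\qquad y\in[\kappa],$$
where $\Cof$ is the cofactor matrix. Let $R^{ab}(P)$ be the vector of all these entries, and define $R^{ac}$ and $R^{bc}$ by permuting the taxa.

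\begin{defn}
The \emph{invariant method} computes the empirical pattern distribution $\hat P$ for each set of three taxa, and takes as the cherry the pair minimizing $\|R^{\,\cdot\cdot}(\hat P)\|_2$. It returns the rooted tree displaying all the chosen triples, if there is one.
\end{defn}

The method uses no knowledge of $Q$, $\theta$, or the edge lengths. Recall that $Q$ is \emph{equal-input} if $Q_{\alpha\beta}=\lambda\pi_\beta$ for all $\alpha\ne\beta$. For reversible $Q$, this holds exactly when all non-zero eigenvalues are equal. Some exclusion of this kind is needed, since the invariants fail to root trees under the Jukes--Cantor model \cite[Appendix A]{ALR}.

We first measure the signal, and then the noise.

\begin{lemma}\label{lem:signal}
Suppose $Q$ is not equal-input. There is $\theta_0>0$, depending only on $Q$, with the following property. If $\theta\le\theta_0$, and $P$ arises on a tree $((a,b),c)$ with diameter at most $1$ and internal edge length $f$, then $R^{ab}(P)=0$, while
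$$\|R^{ac}(P)\|_2,\ \|R^{bc}(P)\|_2\ \ge\ c\,\theta\min(f,\theta).$$
\end{lemma}

\begin{proof}
Let $u_0=1,u_1,\dots,u_{\kappa-1}$ be an orthonormal basis of $L^2(\pi)$ with $Qu_i=-\lambda_iu_i$. Set
$$b_{ijk}=\sum_\alpha\pi_\alpha u_i(\alpha)u_j(\alpha)u_k(\alpha),\qquad g_i=\frac1{1+2\theta\lambda_i},\qquad F=f/\theta.$$
Let $x_a,x_b,x_c$ be the edge lengths of the unrooted species tree, and let $t_{ijk}$ be the expectation of $u_i\otimes u_j\otimes u_k$ under $P$. If the unrooted gene tree has edge lengths $x+Z$, then
$$t_{ijk}=b_{ijk}\,e^{-\lambda_ix_a-\lambda_jx_b-\lambda_kx_c}\,h_{ijk},\qquad h_{ijk}=\E\,e^{-\lambda_iZ_a-\lambda_jZ_b-\lambda_kZ_c}.$$
The 2-taxon marginals are diagonal in this basis. For instance, $t_{ij0}=\delta_{ij}\,g_i\,e^{-\lambda_i(x_a+x_b)}$.

To compute $h_{ijk}$, put $S=\lambda_i+\lambda_j+\lambda_k$ and $\gamma_k=1+\theta(S-2\lambda_k)$. When $F=0$, conditioning on the first coalescence gives the value
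$$h^*=\frac{g_i+g_j+g_k}{3+\theta S}.$$
In general, the lineages from $a$ and $b$ may coalesce $\xi<F$ coalescent units into the internal edge. Then $Z=\theta(\xi,\xi,2E-\xi)$, with $E$ standard exponential. Otherwise $Z$ is $\theta(F,F,-F)$ plus a vector distributed as for $F=0$. Thus
\begin{equation}\label{eq:h}
h_{ijk}=g_k\int_0^Fe^{-\gamma_k\xi}d\xi+e^{-\gamma_kF}h^*=h^*+(g_k-\gamma_kh^*)\int_0^Fe^{-\gamma_k\xi}d\xi .
\end{equation}
We have $h^*=1-\theta S+\theta^2\omega+O(\theta^3)$, with $\omega$ symmetric in $i,j,k$, and so
$$g_k-\gamma_kh^*=\theta^2\big(4\lambda_k^2-2S\lambda_k+S^2-\omega\big)+O(\theta^3).$$
For small $\theta$, the integral in \eqref{eq:h} is $(1-e^{-F})(1+O(\theta))$, uniformly in $F$. Therefore $h_{ijk}=h_{jik}$, while
\begin{equation}\label{eq:asym}
h_{ijk}-h_{kji}=\theta^2(1-e^{-F})\Big(2(\lambda_k-\lambda_i)(\lambda_i+\lambda_k-\lambda_j)+O(\theta)\Big).
\end{equation}

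Let $P_{ab}$ and $P_{cb}$ be the 2-taxon marginals, with columns indexed by the state of $b$. The matrices defining $R^{ac}$ are $\det(P_{ab})$ times $P_{cb}P_{ab}^{-1}P_{\cdot y\cdot}$, minus their transposes. In the eigenbasis, $P_{cb}P_{ab}^{-1}$ becomes $\diag(e^{-\lambda_i(x_c-x_a)})$. So, after an invertible linear change of coordinates depending only on $Q$, the entries of $R^{ac}(P)$ are
\begin{equation}\label{eq:R}
\det(P_{ab})\,b_{ijk}\,e^{-(\lambda_i+\lambda_k)x_c-\lambda_jx_b}\,(h_{ijk}-h_{kji}).
\end{equation}
The determinant and the exponential are at least $c$. The same computation for $R^{ab}$ produces the factor $h_{ijk}-h_{jik}=0$.

We claim that $b_{ijk}\ne0$ for some $i,j,k\ge1$ whose eigenvalues are not all equal. Suppose not. Then whenever $i,j\ge1$ and $\lambda_i\ne\lambda_j$, the product $u_iu_j$ is orthogonal to every basis vector, and so is zero. Let $V$ be the eigenspace of one non-zero eigenvalue, and $V'\ne0$ the sum of the eigenspaces of the other non-zero eigenvalues. Their supports $W$ and $W'$ are then disjoint and non-empty. Every function of mean zero lies in $V\oplus V'$, and so has $\pi$-weighted sum zero over $W$. This fails for $\mathbf 1_W-\pi(W)$, which proves the claim.

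Order such a triple so that $\lambda_i\le\lambda_j\le\lambda_k$. Then $(\lambda_k-\lambda_i)(\lambda_i+\lambda_k-\lambda_j)>0$. Since $1-e^{-F}\ge\frac12\min(F,1)$, equations \eqref{eq:asym} and \eqref{eq:R} give the bound for $R^{ac}$ when $\theta$ is small. Exchanging $a$ and $b$ gives it for $R^{bc}$.
\end{proof}

Empirical pattern frequencies have errors as large as $s^{-1/2}$. To match the lower bound on a tree of small diameter $d$, we need the error in the invariants to be smaller by a factor $d$. This follows from the form of their monomials. Give a 3-taxon pattern $x$, and the variable $P(x)$, the \emph{weight} $\wt(x)\in\{0,1,2\}$ equal to one less than its number of distinct states.

\begin{lemma}\label{lem:weight}
Every monomial in $R^{ab}$, $R^{ac}$, or $R^{bc}$ has total weight at least $2$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $R^{ab}$. Take a diagonal tensor whose diagonal entries form an invertible diagonal matrix $D$, and act on its three indices by invertible matrices $G_a,G_b,G_c$ with row sums $1$. For the resulting tensor $P$,
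$$P_{+\cdot\cdot}P_{\cdot+\cdot}^{-1}P_{\cdot\cdot y}=G_b^T\,D\diag\big(G_c(\cdot,y)\big)\,G_b$$
is symmetric, so $R^{ab}(P)=0$. Now let two of the matrices be the identity, and let the third have a single non-zero off-diagonal entry. The tensors obtained fill an open subset of the coordinate subspace spanned by the constant patterns and one pattern of weight $1$, and any pattern of weight $1$ can occur. Thus $R^{ab}$ vanishes on each such subspace, and has no monomial of weight $0$ or $1$.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose $Q$ is not equal-input, $\theta\le\theta_0$, and $\theta\le d\le1$. Consider a rooted binary species tree on $n\ge3$ taxa, with diameter at most $d$ and all internal edges of length at least $f$. For $0<\epsilon<1$, the invariant method returns its rooted topology with probability at least $1-\epsilon$ whenever
$$s\ge C\,\frac{d^2\log(n/\epsilon)}{\theta^2\min(f,\theta)^2}.$$
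\end{thm}

\begin{proof}
The marginal distribution $P$ on any three taxa satisfies the hypotheses of Lemma \ref{lem:signal}, with internal edge length at least $f$. The length of its gene tree, in mutation units, has second moment at most $C(d+\theta)^2\le Cd^2$. Since a pattern $x$ requires at least $\wt(x)$ substitutions, $P(x)\le Cd^{\wt(x)}$.

Let $\eta^2=\log(2\kappa^3n^3/\epsilon)/s$. By choosing the constant in the theorem large, we may assume $\eta\le c_1\theta\min(f,\theta)/d$, with $c_1\le1$ as small as we wish. In particular, $\eta\le d$. By Bernstein's inequality and a union bound, with probability at least $1-\epsilon$,
$$|\hat P(x)-P(x)|\le\eta\sqrt{2P(x)}+\eta^2\le C\eta\,d^{\wt(x)/2}$$
for all triples of taxa and all patterns. On this event we also have $\hat P(x)\le Cd^{\wt(x)}$.

In a monomial of weight at least $2$, replace $P$ by $\hat P$ one factor at a time. Replacing a factor of weight $j\le2$ changes the value by at most $C\eta\,d^{j/2}d^{2-j}\le C\eta d$. By Lemma \ref{lem:weight}, each of the three vectors of invariants therefore changes by at most
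$$C\eta d\le Cc_1\,\theta\min(f,\theta).$$
For small $c_1$ this is less than half the gap in Lemma \ref{lem:signal}. Every rooted triple is then chosen correctly, and these determine the tree.
\end{proof}

Let $s^*(n,d,f,\theta)$ be the least number of sites for which some method recovers the rooted topology, with probability at least $3/4$, on every rooted binary $n$-taxon tree with diameter at most $d$ and internal edges of length at least $f$. The method may be given $Q$ and $\theta$.

\begin{cor}\label{cor:minimax}
Suppose $Q$ is not equal-input, $n\ge3$, $d\le1$, $f\le d/(4n)$, and $\theta\le\min(\theta_0,d/8)$. Then, with constants depending only on $Q$,
$$c\,\frac{d^2}{\theta^2\min(f,\theta)^2}\ \le\ s^*(n,d,f,\theta)\ \le\ C\,\frac{d^2\log n}{\theta^2\min(f,\theta)^2}.$$
The lower bound also holds for equal-input $Q$, and does not need $\theta\le\theta_0$.
\end{cor}

\begin{proof}
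The upper bound is Theorem \ref{thm:upper}. For the lower bound, take any unrooted binary topology and an internal node $v$. Give the three edges at $v$ length $d/4$, and all others length $f$. The diameter is at most $d/2+nf\le d$. Rooting at distance $f$ from $v$, on two different edges, gives two trees in the class with different rooted topologies. By Theorem \ref{thm:local} with $\ell=d/8$, both distributions are within $C\theta\min(f,\theta)/d$ of $P_v$. Now apply \eqref{eq:lecam}.
\end{proof}

\begin{rmk}
On an ultrametric tree $((a,b),c)$ in this class, $a$ differs from $c$ more often than from $b$, by at least a constant times $f$. Both probabilities are $O(d)$, so $O(d/f^2)$ sites find the root. With $f$ comparable to $d$, giving up the clock thus raises the requirement from $O(1/d)$ to order $d^2/\theta^4$.
\end{rmk}

\appendix
\section{The constant for a Kimura 2-parameter model}

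We have not optimized the constants above. On three taxa, however, \eqref{eq:asym} gives the exact leading term. We compute it for the rate matrix in the proof of \cite[Theorem 7.2]{ALR}, scaled to one expected substitution per unit length. Transitions then have rate $1/2$, and each transversion has rate $1/4$.

\begin{prop}
For this matrix, let $T$ be the 3-taxon tree with all edges of length $\ell$, and let $\rho,\rho'$ be the midpoints of the edges to $c$ and to $a$. Then
$$\lim_{\ell\to0}\ \lim_{\theta\to0}\ \frac{\ell^2}{\theta^4}\,H(P_\rho,P_{\rho'})^2=\frac1{20}.$$
\end{prop}

\begin{proof}
Take the $u_i$ to be the characters of $\mathbb Z_2\times\mathbb Z_2$, with $u_1$ separating purines from pyrimidines. Then $\lambda_1=1$ and $\lambda_2=\lambda_3=3/2$. For non-zero indices, $b_{ijk}$ is $1$ if $\{i,j,k\}=\{1,2,3\}$ and $0$ otherwise. The 2-taxon marginals of $P_\rho$ and $P_{\rho'}$ agree, and changing the root replaces $h_{ijk}$ by $h_{kji}$. By \eqref{eq:asym} and Fourier inversion, as $\theta\to0$,
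$$\frac{(P_\rho-P_{\rho'})(x,y,z)}{\theta^2}\ \longrightarrow\ \Delta(x,y,z)=\frac{e^{-4\ell}}{64}\big(u_1(x)U(y,z)-u_1(z)U(x,y)\big),$$
where $U(y,z)=u_2(y)u_3(z)+u_3(y)u_2(z)$. This is $0$ if $y,z$ differ by a transversion, and $\pm2$ otherwise. Both distributions tend to the non-coalescent distribution $\Phi=\Phi(\ell,\ell,\ell)$, so $H^2/\theta^4\to\frac14\sum\Delta^2/\Phi$.

As $\ell\to0$, patterns with at most two states contribute $O(1/\ell)$. Each pattern with three states contains exactly one transition pair, and has
$$\Phi\sim\frac{\ell^2}4\Big(\frac1{16}+2\cdot\frac18\Big)=\frac{5\ell^2}{64}.$$
For the $16$ such patterns in which the pair is $x,y$ or $y,z$, we have $|\Delta|\to1/32$. For the other $8$, $\Delta=0$. The limit is therefore $\frac14\cdot16\cdot\frac1{1024}\cdot\frac{64}5=\frac1{20}$.
\end{proof}

To leading order, \eqref{eq:lecam} thus requires $5\ell^2/\theta^4$ sites to choose between these two trees with probability $3/4$. At $\theta=10^{-3}$ and $\ell=0.05$, this expression equals $1.25\times10^{10}$.

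\end{document}
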